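# How Large Must the Learning Region Be? Workload Dimension and Piecewise Control of Queueing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A queueing system has infinitely many states, so learning is often confined to a finite region, with a known stabilizing policy in charge elsewhere. The RL-QN algorithm of Liu, Xie and Modiano uses a box. We determine, up to logarithmic factors, how small a region of any shape can be in heavy traffic. We consider a fixed single-hop network with $D$ queues, Bernoulli arrivals and transmissions, and load $1-\epsilon$, in which every queue uses a saturated resource. Let $k$ be its workload dimension. We prove that every policy with finite average backlog spends at most a fraction $C\epsilon m^{1/k}$ of its time in any $m$ states. Now let the stabilizing policy be MaxWeight, and suppose that the schedules wasting no bottleneck capacity do not all have the same total service rate. Then a policy that departs from MaxWeight on fewer than $c\epsilon^{-k}$ states exceeds the optimal backlog by a constant factor. A region of $O(\epsilon^{-k}\log^D(1/\epsilon))$ states, built from the network parameters, supports an asymptotically optimal policy, whereas a box needs $\Omega(\epsilon^{-D})$ states. For the fully loaded $n\times n$ switch with reliable links, $o(\epsilon^{-(2n-1)})$ states give no leading-order gain over MaxWeight.

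## 1 Introduction

Schedulers in communication networks often work without an accurate model of the traffic or the links. Rules such as MaxWeight [2] keep the queues stable with little information, but their delay need not be close to the minimum. Reinforcement learning can reduce delay, but it has to cope with unbounded buffers.

Liu, Xie and Modiano [1] combine the two. Their algorithm, RL-QN, learns a policy on the box where all $D$ queues are at most $U$, and uses a known stabilizing policy $\pi_0$ outside it. For a fixed system, their main theorem bounds the excess episodic backlog by a quantity exponentially small in $U$. The price is a decision problem with $(U+1)^D$ states.

That analysis does not say how $U$ must grow with the load, or whether another shape would do better. A heavily loaded network might be held in a small set by a clever policy. A few rarely visited states might also be enough to steer it. We therefore ask on how many states a controller must be free to overrule $\pi_0$.

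### 1.1 Related Work

We first discuss learning with a stabilizing fallback. Wigmore, Shrader and Modiano [3] use this architecture with policy gradient methods, and Murthy et al. [4] use a soft threshold. The closest lower bounds are those of Lu and Chen [5]. They learn on a sublevel set of a Lyapunov function and find the minimax sample complexity in terms of the growth of these sets. Their hard instances are specially built decision processes with long jumps. Our bounds concern the region itself, allow every shape, and hold for each network satisfying our assumptions.

We next discuss heavy traffic theory. The workload dimension comes from Brownian network models [6]. Under MaxWeight, the queue vector collapses to a cone of that dimension [7–11]. These results bound the spread of the state from above under particular policies. The lower bounds for arbitrary policies in [9, 10, 12] concern mean cost. We are not aware of an earlier bound showing that every policy must spread over all workload dimensions.

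Several of our tools have precedents. Theorem 1 is a queueing counterpart of the Alexandrov–Krylov estimate for controlled diffusions [13], which Lawler [14] adapted to balanced random walks. Its convex test function comes from cyclical monotonicity [15]. Keeping the queues near the cheapest state with the current workload, plus a safety stock, is an established idea [16–18]. Our construction must also confine that control to a tube of logarithmic width, while competing with an optimal policy of unknown form.

### 1.2 Our Contributions

We study single-hop Bernoulli networks in which every queue uses a saturated resource, as the load $1-\epsilon$ tends to one.

- **No policy concentrates.** Under any policy with finite average backlog, a set of $m$ states has occupancy at most $C\epsilon m^{1/k}$ (Theorem 1).
- **A thin region suffices.** With a MaxWeight fallback, $O(\epsilon^{-k}\log^D(1/\epsilon))$ states support an asymptotically optimal stationary policy (Theorem 2). The construction uses the network parameters, so it is not a learning guarantee.
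- **The exponent is optimal.** If the efficient schedules differ in total service rate, then $\Omega(\epsilon^{-k})$ states are necessary, even with memory and full knowledge of the model (Theorem 3). The reliable switch violates this condition, and we treat it separately (Theorem 4).

Section 2 gives the model. Section 3 states the assumptions and the construction. Section 4 contains the main results, and Section 5 applies them to two families of networks simulated in [1]. The longer proofs are in the appendices.

## 2 System Model

Time is slotted, and each of $D$ queues has its own link. We write $|x|=\sum_i|x_i|$ and use $\circ$ for the coordinatewise product.

- **States.** The backlog is $Q(t)\in\mathbb N^D$, with $Q(0)=0$.
- **Actions.** The schedule set $\mathcal A\subseteq\{0,1\}^D$ contains the unit vectors and is closed under switching links off. Schedule $a$ is feasible at $x$ if $a\le x$.
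- **Transitions.** We have $Q(t+1)=Q(t)+A(t)-a(t)\circ B(t)$. All $A_i(t)$ and $B_i(t)$ are independent Bernoulli variables, with means $(1-\epsilon)\lambda_i$ and $p_i\in(0,1]$ respectively.
- **Cost.** A policy $\pi$ has average backlog $\rho(\pi)=\limsup_T T^{-1}\sum_{t<T}\mathbb E|Q(t)|$, and $\rho^*=\inf_\pi\rho(\pi)$.

A policy may be randomized and may use all past arrivals and transmission outcomes. It is **$\mathcal S$-piecewise** if it takes the action $\pi_0(x)$ whenever the state $x$ is outside $\mathcal S$. An entire run of RL-QN, including exploration, is piecewise for the box $\{0,\dots,U\}^D$.

Schedule $a$ has service vector $\mu_a=p\circ a$, and the capacity region is $\mathcal C=\operatorname{conv}\{\mu_a\}$. The vector $\lambda$ lies on its boundary. Let $\mathcal F$ be the smallest face containing $\lambda$, and let $L=\operatorname{span}(\mathcal F-\lambda)$. A schedule is **efficient** if $\mu_a\in\mathcal F$. The **workload dimension** is $k=D-\dim L$.

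Fix positive weights $\gamma_i$. The remaining notation is collected below.

| Symbol | Meaning |
|---|---|
| $\langle x,y\rangle$, $\Vert x\Vert$ | $\sum_i\gamma_ix_iy_i$ and its norm |
| $\mathcal W$, $\Pi$ | The workload space $L^\perp$ and the orthogonal projection onto it |
| $x_L$ | $x-\Pi x$ |
| $N(\mathcal S)$ | The least number of unit balls in $\mathcal W$ covering $\Pi\mathcal S$ |
| $Z_a$ | The increment $A-a\circ B$ |
| $\Delta_af(x)$ | $\mathbb Ef(x+Z_a)-f(x)$ |

Note that $N(\mathcal S)\le|\mathcal S|$. Positive constants $c,C$ depend only on $(\mathcal A,p,\lambda,\gamma)$ and may change between occurrences. All statements are for sufficiently small $\epsilon$.

## 3 Our Approach

### 3.1 Overview

Efficient schedules can move the state along $L$ at constant speed, but they give the workload $\Pi Q$ a drift of only $O(\epsilon)$. A stable policy can afford inefficient schedules in only a fraction $O(\epsilon)$ of the slots.

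For the lower bounds, we build a convex function of the workload with a corner at each of $m$ prescribed points and with slope $O(m^{1/k})$. At a corner, noise raises its expectation by a constant. On average, the controller can lower it only at rate $O(\epsilon m^{1/k})$.

For the upper bound, we simulate a good policy on the observed randomness. The real system copies its inefficient schedules after a delay, and uses all other slots to stay near a $k$-dimensional surface.

### 3.2 Assumptions

**Assumption 1 (saturation).** The vector $\lambda\in(0,1)^D$ maximizes over $\mathcal C$ a linear function with strictly positive coefficients.

This says that every queue uses a saturated resource. Adding a small multiple of a linear function that exposes $\mathcal F$, we obtain $\xi\in\mathcal W$ with positive entries such that
$$\langle\xi,\lambda-\mu_a\rangle=0\ \text{ for efficient }a,\qquad \langle\xi,\lambda-\mu_a\rangle\ge c\ \text{ otherwise}.\tag{1}$$
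Since $\lambda$ is in the relative interior of $\mathcal F$,
$$\max_{a\text{ efficient}}\langle v,\mu_a-\lambda\rangle\ge c\|v\|\qquad(v\in L).\tag{2}$$
The arrivals are independent and nondegenerate, and increments are bounded. Hence, for every $a$ and $v$,
$$\operatorname{Var}\langle v,Z_a\rangle\ge c\|v\|^2,\qquad \mathbb E\langle v,Z_a-\mathbb EZ_a\rangle^+\ge c\|v\|.\tag{3}$$

**Assumption 2 (fallback).** The schedule $\pi_0(x)$ maximizes $\langle x,\mu_a\rangle$ over feasible $a$, with a fixed deterministic rule for ties.

This is weighted MaxWeight. Taking $\gamma_i=1/p_i$ gives the longest-queue and matching policies used in [1]. Empty queues have zero weight, so the maximum equals the maximum over $\mathcal C$. By (2), for $a=\pi_0(x)$,
$$\langle x,\lambda-\mu_a\rangle\le-c\|x_L\|,\qquad \Delta_a\|x\|^2\le-c\epsilon|x|+C.\tag{4}$$
In particular, $\rho^*\le\rho(\pi_0)\le C/\epsilon$.

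**Assumption 3 (unequal rates).** Two efficient schedules have different total service rates $|\mu_a|$.

Only Theorem 3 and its consequences use this assumption. Some such condition is needed: for one server with equal $p_i$, MaxWeight is already optimal.

### 3.3 Algorithm

The algorithm below establishes the upper bound. Define
$$\kappa=\min\Big\{\tfrac12,\ \max_{l\in L,\ \|l\|_\infty\le1}\sum_il_i\Big\},\qquad g(x)=|x|-\kappa\min_ix_i .$$
Assumption 3 is equivalent to $\kappa>0$. On $\mathbb R_+^D$, the function $g$ is nondecreasing and $|x|/2\le g(x)\le|x|$. Let $\rho_g\le\rho^*$ be the optimal average cost when $g$ replaces $|\cdot|$.

We need three lemmas. They hold under Assumptions 1–2 and are proved in Appendix B.

**Lemma 1 (a cheap equivalent state).** There is a Lipschitz map $\Lambda:\mathbb R^D\to\mathbb R^D$ such that $\Lambda(x)$ depends only on $\Pi x$ and $\Pi\Lambda(x)=\Pi x$. For $x\ge0$, it satisfies $\Lambda(x)\ge0$ and $|\Lambda(x)|\le g(x)$.

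**Lemma 2 (return under $\pi_0$).** There are constants $\beta\ge2$ and $s_0$ with the following property. For $s_0\le s\le1/\epsilon$, let $\tau$ be the first time that $\|Q\|\le s$ under $\pi_0$, starting from $x$. Then
$$\mathbb E\sum_{t<\tau}|Q(t)|\le C\|x\|^2/\epsilon+C\epsilon^{-3}(\epsilon s)^{-\beta}.$$

**Lemma 3 (reference policy).** For each $\delta\in(0,1/6)$ there is a constant $C_\delta$ such that, for small $\epsilon$, some deterministic policy has a backlog process $Y$ satisfying, for all $T$ and $z>0$,
$$\mathbb E\sum_{t<T}g(Y(t))\le\Big(\rho_g+\frac{C\delta}\epsilon\Big)T+\frac{C_\delta}{\epsilon^{3}},\qquad \Pr\Big\{\max_{t\le T}|Y(t)|>\frac{C_\delta+z}{\epsilon}\Big\}\le Te^{-cz}.$$

Put $\ell=\log(1/\epsilon)$ and
$$T=\lceil\epsilon^{-\beta-4}\rceil,\quad H=\lceil\epsilon^{-5/4}\rceil,\quad b=\lceil\epsilon^{-3/4}\rceil,\quad R=C_0\ell/\epsilon,\quad r_1=C_1\ell,\quad r_2=C_2\ell .$$
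The constants $C_0,C_1,C_2$ and a constant block length $J$ are fixed in Appendix C, independently of $\delta$. Define the tracking error
$$e(x)=x-b\lambda-\Lambda(x-b\lambda)\in L.$$
The region is $\mathcal S_\epsilon=\mathcal S^1\cup\mathcal S^2$. Here $\mathcal S^1$ consists of the states within distance $r_1$ of the segment $[0,b\lambda]$, and
$$\mathcal S^2=\{x\in\mathbb N^D:\ |x|\le2R,\ \|e(x)\|\le r_2\}.$$

**Algorithm 1.** Repeat the following episode. Each phase has its own clock, and abort conditions are checked before acting.

1. **Fill, for $2b$ slots.** Draw a random schedule with mean service vector $\lambda$. Switch off link $i$ if $Q_i(t)\le t\lambda_i/2$. Abort if $\|Q(t)-t\lambda/2\|>r_1$ at any $t\le 2b$.
2. **Track, for $T$ slots.** Let $Y$ start empty, follow the reference policy, and receive the real arrivals. Its $j$th attempt on link $i$ has the outcome of the $j$th real attempt on that link in this phase. At the start $t$ of each block of $J$ slots:
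   - Compute the schedules used by $Y$ up to slot $t-H$.
   - Select an efficient $\hat a$ maximizing $\langle e(Q(t)),\mu_a-\lambda\rangle$.
   - If some computed inefficient schedule has not been copied, use the earliest one in slot $t$. Use $\hat a$ in all other slots of the block.

   Abort if the state is outside $\mathcal S^2$, if the selected schedule is infeasible, or if the computation needs an outcome not yet observed.
3. **Return.** After tracking or an abort, use $\pi_0$ until $\|Q\|\le s_0$.

## 4 Performance Analysis

### 4.1 Occupancy of a Region

If $\rho(\pi)<\infty$, the time averages of the laws of $(Q(t),a(t))$ are tight. We call any limit point $\nu$ an **occupancy measure** of $\pi$.

**Theorem 1.** Suppose Assumption 1 holds. For every policy with finite average backlog, every occupancy measure $\nu$ of that policy, and every set of states $\mathcal S$,
$$\nu(\mathcal S)\le C\epsilon\,N(\mathcal S)^{1/k}\le C\epsilon\,|\mathcal S|^{1/k}.$$

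*Proof.* An optimal assignment gives two well separated slopes to each center in a cover of $\Pi\mathcal S$. Duality turns these slopes into subgradients of one convex function, whose average drift must vanish. Appendix A has the details. ∎

The constant does not depend on the policy or on the location of $\mathcal S$. Any region that holds the system for a fixed fraction of the time therefore has $\Omega(\epsilon^{-k})$ states, whatever the fallback. Taking $\mathcal S=\{|x|\le c/\epsilon\}$ recovers the familiar bound $\rho^*\ge c/\epsilon$.

### 4.2 Convergence to the Optimum

**Lemma 4.** Under Assumptions 1–2, $|\mathcal S_\epsilon|\le C\epsilon^{-k}\ell^D$. For each $\delta\in(0,1/6)$ and small $\epsilon$, Algorithm 1 is $\mathcal S_\epsilon$-piecewise and has average backlog at most $\rho_g+C\delta/\epsilon$.

*Proof.* With high probability, $Q(t)$ is within $o(b)$ of $b\lambda+\Lambda(Y(s))$ for a recent time $s$. This prevents an abort and bounds the cost. See Appendix C. ∎

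**Theorem 2.** Suppose Assumptions 1–2 hold. There are regions $\mathcal S_\epsilon$ of at most $C\epsilon^{-k}\log^D(1/\epsilon)$ states, and deterministic stationary $\mathcal S_\epsilon$-piecewise policies $\pi_\epsilon$, such that $\rho(\pi_\epsilon)/\rho^*\to1$ as $\epsilon\to0$.

*Proof.* Fix $\epsilon$ and allow only the action $\pi_0(x)$ outside $\mathcal S_\epsilon$. A discounted problem with countably many states, finite action sets and nonnegative costs has a deterministic stationary optimal policy [19, Chapter 4]. Here there are finitely many such policies. One of them, $\pi_\epsilon$, is therefore optimal along a sequence of discount factors tending to one.

Outside a finite set, (4) gives $\Delta_{\pi_\epsilon(x)}\|x\|^3\le-c\epsilon\|x\|^2$. The time averages of $\mathbb E\|Q(t)\|^2$ under $\pi_\epsilon$ are thus bounded. Time averages of the transition probabilities of a countable Markov chain converge, so by uniform integrability the time averages of $\mathbb E|Q(t)|$ converge too. The normalized discounted cost of $\pi_\epsilon$ consequently tends to $\rho(\pi_\epsilon)$.

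For any policy $\pi$, the upper limit of its normalized discounted cost is at most $\rho(\pi)$. Hence $\pi_\epsilon$ is at least as good as Algorithm 1, for every $\delta$. Now use Lemma 4, $\rho_g\le\rho^*$ and $\rho^*\ge c/\epsilon$. ∎

### 4.3 Gap to Optimum

Theorem 1 leaves open the possibility that a rarely visited region has a large effect on cost. The next lemma shows that such a region cannot keep any queue short.

**Lemma 5.** Suppose Assumptions 1–2 hold. For each $\delta>0$ there are $\eta,\theta,K>0$ such that the following holds for small $\epsilon$. If $\pi$ is $\mathcal S$-piecewise, $N(\mathcal S)\le\eta\epsilon^{-k}$ and $\rho(\pi)\le2\rho(\pi_0)$, then every occupancy measure of $\pi$ satisfies
$$\nu\big\{\|x_L\|\le K,\ \min_ix_i\ge\theta/\epsilon\big\}\ge1-\delta .$$

*Proof.* We apply Theorem 1 to $\mathcal S$ and then to thin slabs of workloads. See Appendix D. ∎

**Theorem 3.** Suppose Assumptions 1–3 hold. There is $c>0$ such that, for small $\epsilon$, every $\mathcal S$-piecewise policy $\pi$ with $N(\mathcal S)\le c\epsilon^{-k}$ satisfies
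$$\rho(\pi)\ge(1+c)\rho^*.$$

*Proof.* We may assume $\rho(\pi)\le2\rho^*$. Lemma 5 with $\delta=1/2$ applies to every occupancy measure. Thus the time average of $\mathbb E\min_iQ_i(t)$ has lower limit at least $\theta/(2\epsilon)$, and
$$\rho_g\le\rho(\pi)-\frac{\kappa\theta}{2\epsilon}.$$
Since $\kappa>0$, Lemma 4 gives $\rho^*\le\rho_g+\kappa\theta/(4\epsilon)$ for small $\epsilon$. Therefore $\rho(\pi)-\rho^*\ge\kappa\theta/(4\epsilon)\ge c\rho^*$. ∎

### 4.4 Complexity Analysis

Let $m_\delta(\epsilon)$ be the smallest size of a region that supports a piecewise policy with backlog at most $(1+\delta)\rho^*$. Under Assumptions 1–3, for each sufficiently small fixed $\delta>0$ and all small $\epsilon$, Theorems 2 and 3 give
$$c\,\epsilon^{-k}\le m_\delta(\epsilon)\le C\epsilon^{-k}\log^D(1/\epsilon).$$

The box of side $U$ has $N(\mathcal S)\le C(U+1)^k$. The gap of RL-QN therefore stays of order at least $1/\epsilon$ until $U$ reaches order $1/\epsilon$. This holds for the learning run and for any piecewise policy it outputs. At that point its auxiliary system has $\Omega(\epsilon^{-D})$ states. Changing the shape of the region can lower the exponent from $D$ to $k$, and no further.

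## 5 Examples

### 5.1 Server Allocation

One server chooses among $D\ge2$ queues, with $\lambda_i>0$ and $\sum_i\lambda_i/p_i=1$. The fallback serves the longest queue. Here $k=1$, and Assumption 3 holds unless all $p_i$ are equal. The smallest region then has $\epsilon^{-1+o(1)}$ states for every fixed $D$. With ten queues, as in [1, Section 5.2], a box needs $\Omega(\epsilon^{-10})$ states.

### 5.2 Switching

In an $n\times n$ switch with $n\ge2$, the schedules are matchings. Suppose $(\lambda_{ij}/p_{ij})$ is doubly stochastic with positive entries. The efficient schedules are the perfect matchings, so $D=n^2$ and $k=2n-1$. Assumption 3 holds unless $p_{ij}$ has the form $u_i+v_j$. When it holds, the smallest region has $\epsilon^{-(2n-1)+o(1)}$ states.

Reliable links are among the exceptions, but the same exponent limits any improvement on the fallback.

**Theorem 4.** In this switch, let all $p_{ij}=\gamma_{ij}=1$ and let $\pi_0$ be MaxWeight. If $\pi_\epsilon$ is piecewise for a region with $N(\mathcal S)=o(\epsilon^{-(2n-1)})$, then
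$$\liminf_{\epsilon\to0}\rho(\pi_\epsilon)/\rho(\pi_0)\ge1 .$$

*Proof.* Lemma 5 lets us extend the drift calculation of [10] to piecewise policies. See Appendix E. ∎

In [1, Section 5.4], RL-QN with $U=5$ performs about as well as MaxWeight at load $0.98$. Theorem 4 gives no numerical prediction at that load. It does show that no leading-order gain is possible when $U=o(1/\epsilon)$, whether or not MaxWeight is asymptotically optimal.

## 6 Conclusion

For saturated single-hop Bernoulli networks with a MaxWeight fallback and unequal efficient service rates, the smallest region supporting near-optimal control has $\epsilon^{-k+o(1)}$ states. The exact power of the logarithm remains open. So do the sample complexity of finding such a region from data and the extension to queue-dependent rates, such as those in the routing example of [1].

# Appendices

## A Proof of Theorem 1

**Balance equation.** The backlog grows by at most $D$ per slot, so $\sum_{t\le T}|Q(t)|\ge|Q(T)|^2/(2D)$. Finite average backlog therefore implies $\mathbb E|Q(T)|=O(\sqrt T)$. If $f$ is Lipschitz, then $\Delta_af$ is bounded, and telescoping gives
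$$\int\Delta_af(x)\,d\nu(x,a)=0.\tag{5}$$
Taking $f=\langle\xi,\cdot\rangle$ and using (1), we obtain
$$\nu\{a\text{ is inefficient}\}\le C\epsilon.\tag{6}$$

For efficient $a$, we have $\Pi\mathbb EZ_a=-\epsilon\Pi\lambda$. By (3), there is a constant $r\in(0,1)$ such that
$$\mathbb E\langle v,Z_a\rangle^+\ge2r\|v\|\qquad(v\in\mathcal W,\ a\text{ efficient}).\tag{7}$$

**The test function.** We may assume $1\le N(\mathcal S)<\infty$. Cover $\Pi\mathcal S$ by $m\le CN(\mathcal S)$ balls of radius $r$ in $\mathcal W$. Let $z_1,\dots,z_{2m}$ list each center twice.

Since $\dim\mathcal W=k$, we can choose $q_1,\dots,q_{2m}\in\mathcal W$ at pairwise distance at least $2$, all of norm at most $G=Cm^{1/k}$. Number them so as to maximize $\sum_j\langle q_j,z_j\rangle$. By duality for the assignment problem, there are numbers $u_i,w_j$ with $u_i+w_j\ge\langle q_j,z_i\rangle$, with equality when $i=j$. Define
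$$\phi(y)=\max_j\{\langle q_j,y\rangle-w_j\}.$$
This function is convex and $G$-Lipschitz, and $q_i$ is a subgradient at $z_i$. Each center thus has two subgradients at distance at least $2$.

**Its drift.** Fix a state $x$. Let $y=\Pi x$, and let $q$ be a subgradient of $\phi$ at $y$. On $\mathcal W$, the function
$$\psi(z)=\phi(y+z)-\phi(y)-\langle q,z\rangle$$
is convex and nonnegative. For efficient $a$,
$$\Delta_a(\phi\circ\Pi)(x)=\mathbb E\psi(\Pi Z_a)-\epsilon\langle q,\lambda\rangle\ge\mathbb E\psi(\Pi Z_a)-C\epsilon G.$$

Suppose $x\in\mathcal S$, and choose a center $y'$ within distance $r$ of $y$. One of its two subgradients, say $q'$, satisfies $\|q'-q\|\ge1$. The vector $v=q'-q$ is a subgradient of $\psi$ at $y'-y$. Hence
$$\psi(z)\ge\psi(y'-y)+\langle v,z-(y'-y)\rangle\ge\langle v,z\rangle-r\|v\|.$$
Since $\psi\ge0$, it follows that $\psi(z)\ge\langle v,z\rangle^+-r\|v\|$. By (7), $\mathbb E\psi(\Pi Z_a)\ge r$.

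The drift is therefore at least $r\mathbf 1_{\mathcal S}(x)-C\epsilon G$ for efficient schedules. It is at least $-CG$ for all schedules. Equations (5) and (6) give
$$0\ge r\big(\nu(\mathcal S)-C\epsilon\big)-C\epsilon G,$$
which proves the theorem. ∎

## B Proofs of Lemmas 1–3

We use two standard facts. The first is a form of Hajek's bound [20].

**Drift bound.** Let $X_t$ be adapted, with $X_0\le m$ and increments bounded by $w$ in absolute value. Suppose its conditional drift is at most $-d$ whenever $X_t>m$, where $0<d\le w$. Then
$$\Pr\{\max_{t\le T}X_t\ge m+w+z\}\le Te^{-dz/w^2}.\tag{8}$$
Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so $\exp(dX_t/w^2)$ is a supermartingale during an excursion above $m$. At most $T$ excursions start by time $T$, each at height at most $m+w$.

**Cycle bound.** Suppose a policy operates in cycles. Given the past, each cycle has expected cost at most $\Gamma$, and contains a stretch of at most $T_0$ slots whose expected length is at least $m>0$. Then
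$$\mathbb E[\text{cost of the first }n\text{ slots}]\le\Gamma(n+T_0)/m.\tag{9}$$
Indeed, the stretches of the cycles begun before slot $n$ have total length at most $n+T_0$. Conditioning at the start of each cycle shows that the expected number of these cycles is at most $(n+T_0)/m$, and then gives (9).

### B.1 Proof of Lemma 1

For $w$ in the polyhedral cone $\Pi\mathbb R_+^D$, let $P_w=\{y\ge0:\Pi y=w\}$. This is a polytope, because $\langle\xi,y\rangle$ is constant on it. Each edge of each $P_w$ is parallel to a nonzero vector of $L$ with minimal support. There are finitely many such directions.

Perturb the linear function $\sum_iy_i$ so that it vanishes on none of these directions and keeps its sign on those where it was nonzero. The perturbed function has a unique minimizer $\Lambda(w)$ on $P_w$. No edge leaving that vertex decreases $|y|$, so it also minimizes $|y|$. The optimal solution set of a linear program is Lipschitz in the right-hand side wherever the program is solvable [21]. Thus $\Lambda$ is Lipschitz on the cone.

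For general $x$, let $w$ be the point of the cone nearest to $\Pi x$, and set $\Lambda(x)=\Lambda(w)+\Pi x-w$. This extension is Lipschitz and has the required projection.

Finally, take $l\in L$ with $\|l\|_\infty\le1$ and $\sum_il_i=\kappa$. For $x\ge0$, the point $x-(\min_ix_i)l$ belongs to $P_{\Pi x}$ and has total backlog $g(x)$. ∎

### B.2 Proof of Lemma 2

Let $f(x)=\|x\|^{-\beta}$ and $a=\pi_0(x)$. Taylor's formula gives
$$\Delta_af(x)=\frac{\beta}{\|x\|^{\beta+2}}\left[-\langle x,\mathbb EZ_a\rangle+\frac{\beta+2}{2}\,\frac{\mathbb E\langle x,Z_a\rangle^2}{\|x\|^2}-\frac12\mathbb E\|Z_a\|^2\right]+O_\beta(\|x\|^{-\beta-3}).$$
The first term in the bracket is nonnegative by (4). By (3), we can choose $\beta$ and then $s_0$ so that $\Delta_af(x)\ge\|x\|^{-\beta-2}$ for $\|x\|\ge s_0$. We also take $s_0$ to be at least twice the largest possible $\|Z_a\|$.

Set $V(x)=K_1\|x\|^2/\epsilon-K_2\epsilon^{-3-\beta}f(x)$. For a suitable constant $K_1$, (4) gives
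$$\Delta_aV(x)\le-2|x|+C'/\epsilon-K_2\epsilon^{-3-\beta}\|x\|^{-\beta-2}\qquad(\|x\|\ge s_0).$$
If $|x|\ge C'/\epsilon$, this is at most $-|x|$. A large constant $K_2$ gives the same bound when $|x|<C'/\epsilon$.

There is nothing to prove if $\tau=0$. Otherwise $\|Q(t)\|\ge s/2$ through time $\tau$, so $V(Q(t))\ge-K_2\epsilon^{-3-\beta}(s/2)^{-\beta}$. Sum the drift inequality up to $\min(\tau,n)$ and let $n\to\infty$. ∎

### B.3 Proof of Lemma 3

Let $M$ be a large constant depending on $\delta$, and put $T_1=\lceil M/\epsilon^2\rceil$. Let $\sigma$ be a deterministic Markov policy minimizing the expected $g$-cost of $T_1$ slots from the empty state. Write $X$ for its backlog and $V$ for its cost.

No policy from any initial state has $T_1$-slot cost below $V$. To see this, let an initially empty system imitate that policy, switching off its own empty links and simulating their outcomes. Its queues stay below those of the imitated system, and $g$ is nondecreasing. Dividing time into blocks of length $T_1$ now gives
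$$V\le\rho_gT_1\le CM\epsilon^{-3}.$$

**A stopping rule.** The process $w(t)=\langle\xi,X(t)\rangle$ is comparable to $g(X(t))$. It has bounded increments and, by (1), drift at least $-C\epsilon$. Let $u$ range over the powers of two in $[M^{1/2},M^{3/4}]$. Let $P(u)$ be the probability that $w$ reaches $u/\epsilon$ by time $(1-\delta)T_1$.

Consider the $\lfloor c_1u/\epsilon^2\rfloor$ slots after this hitting time, where $c_1$ is a small constant. For large $M$ they end before $T_1$. During them, the drift lowers $w$ by at most $u/(4\epsilon)$. By Doob's inequality, the martingale part fluctuates by more than $u/(4\epsilon)$ with conditional probability at most $C/u\le1/2$. The expected number of slots before $T_1$ with $w\ge u/(2\epsilon)$ is therefore at least $cP(u)u/\epsilon^2$.

Since $\sum_u(u/\epsilon)\mathbf 1\{w\ge u/(2\epsilon)\}\le4w$, we obtain
$$\sum_uu^2P(u)\le C\epsilon^3V\le CM.$$
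Fix $u$ with $u^2P(u)\le CM/\log M$. Then $P(u)\le C/\log M$.

By averaging, there is an integer $T'\in[(1-2\delta)T_1,(1-\delta)T_1]$ with $\mathbb Ew(T')\le C/(\delta\epsilon)$. Let $\tau$ be the minimum of $T'$ and the first time that $w\ge u/\epsilon$. For large $M$,
$$\mathbb E\tau\ge(1-3\delta)T_1,\qquad \mathbb Ew(\tau)^2\le\frac u\epsilon\,\mathbb Ew(T')+\frac{4u^2P(u)}{\epsilon^2}\le\frac C{\epsilon^2}\Big(\frac{M^{3/4}}\delta+\frac M{\log M}\Big).$$

**The policy.** A cycle starts at a state $x$ with $\|x\|\le\delta/\epsilon$. Set those packets aside and run $\sigma$ until $\tau$, so that $Y=x+X$. Then use $\pi_0$ until $\|Y\|\le\delta/\epsilon$.

The first part has expected cost at most $V+C\delta T_1/\epsilon$. By Lemma 2, the second has expected cost at most
$$C\epsilon^{-3}\big(M^{3/4}/\delta+M/\log M+\delta^{-\beta}\big)\le\delta T_1/\epsilon$$
for large $M$. The first claim follows from (9) and $\rho_g\le C/\epsilon$.

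Whenever $\|Y\|>CM/\epsilon$, the policy in use is $\pi_0$. By (4) and concavity of the square root, $\|Y\|$ then has drift at most $-c\epsilon$. The second claim follows from (8). ∎

## C Proof of Lemma 4

The abort rules make the algorithm $\mathcal S_\epsilon$-piecewise.

**Size of the region.** We have $|\mathcal S^1|\le Cb\ell^{D-1}$. On $\mathcal S^2$, the workload lies in a ball of radius $CR$, and $x_L$ is within $r_2$ of a Lipschitz function of the workload. Hence $|\mathcal S^2|\le CR^kr_2^{D-k}\le C\epsilon^{-k}\ell^D$.

**The fill phase.** Its schedules are feasible, because empty links are always switched off. The process $Q_i(t)-t\lambda_i/2$ has drift at least $\lambda_i/4$ when nonpositive, and at most $-\lambda_i/2$ when positive. Apply (8) to its absolute value. For large $C_1$, the phase aborts with probability at most $\epsilon$. Otherwise tracking starts from $Q(0)=b\lambda+O(\ell)$.

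**A good event for tracking.** Generate the arrivals and each link's sequence of outcomes in advance. They define $Y$ through time $T$, with the law in Lemma 3, whether or not the controller has observed them. For the analysis only, continue the tracking process on $\mathbb Z^D$ after an abort, using the schedules $\hat a$ without regard to feasibility.

Put $h=\epsilon^{-2/3}$, and note that
$$\ell\ll\epsilon H\ll h\ll b\ll R\ll H.$$
Let $\mathcal G$ be the event that the following three properties hold.

1. $|Y(t)|\le R$ for all $t\le T$.
2. Among the first $T$ terms of each arrival or outcome sequence, every run of at most $2H$ consecutive terms has sum within $h$ of its mean.
3. $\|e(Q(t))\|\le r_2$ for all $t\le T$.

Each property fails with probability at most $\epsilon$. For the first, use Lemma 3, with $C_0$ large and $\epsilon$ small enough that $\ell\ge C_\delta$. For the second, use Hoeffding's inequality and a union bound, since $h^2/H$ has order $\epsilon^{-1/12}$.

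For the third, condition on the observed past at the start of a block. Future arrivals and unused outcomes are independent of that past. At most one slot of the block does not use $\hat a$. The block increment is thus $-J(\mu_{\hat a}-\lambda)+\zeta$, where $\mathbb E\|\zeta\|\le C\sqrt J$ once $\epsilon J\le1$.

The map $e$ is Lipschitz, and $e(x+l)=e(x)+l$ for $l\in L$. By (2), the errors $e$ and $e'$ at the start and end of the block satisfy
$$\mathbb E\|e'\|\le\|e-J(\mu_{\hat a}-\lambda)\|+C\sqrt J\le\|e\|-cJ+CJ^2/\|e\|+C\sqrt J .$$
For a large constant $J$, the drift is at most $-1$ whenever $\|e\|$ exceeds a constant. Increments are bounded, and the initial error is $O(\ell)$. Now (8) proves the claim for large $C_2$.

**The simulated system on $\mathcal G$.** Let $a^*(u)$ be the schedule of $Y$ in slot $u$. By property 2,
$$Y(t)-Y(s)=\sum_{s\le u<t}(\lambda-\mu_{a^*(u)})+O(h)\qquad(0\le t-s\le2H).\tag{10}$$
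Taking the inner product with $\xi$ shows that any such interval contains at most $CR$ inefficient schedules.

**No abort occurs on $\mathcal G$.** Suppose there has been no abort before slot $t$. Then $|Q(t)|\le2R+D$. Let $s$ be the earliest slot before $t$ whose schedule $a^*(s)$ is inefficient and not yet copied. Put $s=t$ if there is none.

We first show that $t-s\le2H$. An inefficient schedule from slot $u$ becomes available for copying in slot $u+H$. If $t-s>2H$, there is an uninterrupted period of more than $H$ slots before $t$ in which some available schedule is waiting. In the first $H$ slots of a maximal such period, at least $\lfloor H/J\rfloor$ schedules are copied. All of them became available in those slots, so there are at most $CR$ of them. This contradicts $R\ll H$.

Let $n_i$ and $n_i^*$ count the real and simulated attempts on link $i$ before slot $t$. The systems have the same arrivals and both have backlog $O(R)$, so their success counts differ by $O(R)$. They read the same outcome sequence, in which any $H$ consecutive terms contain at least $p_iH-h$ successes. Thus $|n_i-n_i^*|\le H$, and property 2 gives
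$$Q(t)-Y(t)=Q(0)+p\circ(n^*-n)+O(h).\tag{11}$$

The real inefficient schedules before $t$ are exactly the simulated ones before $s$. Efficient schedules satisfy $\Pi(\lambda-\mu_a)=0$. Hence, by (10),
$$\Pi\big(p\circ(n^*-n)\big)=-\sum_{s\le u<t}\Pi(\lambda-\mu_{a^*(u)})=\Pi Y(s)-\Pi Y(t)+O(h).$$
Together with (11), this gives $\Pi(Q(t)-b\lambda)=\Pi Y(s)+O(h)$. Lemma 1 and property 3 now yield
$$Q(t)=b\lambda+\Lambda(Y(s))+O(h).\tag{12}$$

Since $\Lambda(Y(s))\ge0$ and $h\ll b$, all queues are nonempty and every schedule is feasible. Also $|Q(t)|\le R+O(b)\le2R$, so $Q(t)\in\mathcal S^2$.

It remains to check that the computation is possible when $t\ge H$. Each queue received more than $2R$ packets in the last $H$ slots. Its real success count by time $t$ therefore exceeds its arrival count before $t-H$, which bounds the simulated success count by $t-H$. The real system has thus read further along every outcome sequence than $Y$ had by time $t-H$. This completes the induction.

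**Cost.** Let $I(t)$ count the inefficient simulated schedules in the $2H$ slots before $t$. On $\mathcal G$, equations (10) and (12) and Lemma 1 give
$$|Q(t)|\le|\Lambda(Y(t))|+CI(t)+Cb\le g(Y(t))+CI(t)+Cb.$$
By (1), the expected number of inefficient simulated schedules before $T$ is at most $C(\epsilon T+\mathbb E|Y(T)|)$. Since $\mathbb E|Y(T)|\le R+\epsilon DT$, we obtain $\mathbb E\sum_{t<T}I(t)\le C\epsilon HT$.

Outside $\mathcal G$, each actual tracking slot costs at most $2R$. This adds $O(\ell T)$ in expectation. Filling costs $O(b^2)$, and by Lemma 2 returning costs $O(\epsilon^{-3-\beta})$ in expectation.

By Lemma 3, an episode therefore has conditional expected cost at most $(\rho_g+C\delta/\epsilon)T$ for small $\epsilon$. Its tracking phase has expected length at least $(1-4\epsilon)T$. The lemma follows from (9). ∎

## D Proof of Lemma 5

The function $f(x)=(K^2+\|x_L\|^2)^{1/2}$ is 1-Lipschitz, and its Hessian is bounded by $1/K$. Suppose $x\notin\mathcal S$ and $a=\pi_0(x)$ is efficient. Then $\lambda-\mu_a\in L$, so (4) gives
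$$\langle x_L,\mathbb EZ_a\rangle=\langle x,\lambda-\mu_a\rangle-\epsilon\langle x_L,\lambda\rangle\le-c\|x_L\|.$$
For such pairs, $\Delta_af(x)\le-c\mathbf 1\{\|x_L\|>K\}+C/K$. All other pairs have drift at most $C$. By Theorem 1 and (6), their total mass is at most $C(\eta^{1/k}+\epsilon)$. Equation (5) yields
$$\nu\{\|x_L\|>K\}\le C(\eta^{1/k}+\epsilon+1/K).$$

By Fatou's lemma, $\int|x|\,d\nu\le\rho(\pi)\le C/\epsilon$. Hence $\nu\{|x|>M/\epsilon\}\le C/M$ for any $M\ge1$.

Finally, consider
$$E_i=\{x\in\mathbb N^D:\ |x|\le M/\epsilon,\ \|x_L\|\le K,\ x_i<\theta/\epsilon\}.$$
Its projection lies in $\{y\in\mathcal W:\|y\|\le CM/\epsilon,\ |y_i|\le\theta/\epsilon+CK\}$. The coordinate $y_i$ does not vanish identically on $\mathcal W$, because $\xi_i>0$. Thus $N(E_i)\le C\theta M^{k-1}\epsilon^{-k}$ for small $\epsilon$, and Theorem 1 gives
$$\nu(E_i)\le C(\theta M^{k-1})^{1/k}.$$
Choose $K$ and $M$ large, then $\eta$ and $\theta$ small, and finally $\epsilon$ small. The exceptional masses then sum to at most $\delta$. ∎

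## E Proof of Theorem 4

Here $L$ consists of the matrices with zero row and column sums. Every entry of $\Pi\lambda$ is $1/n$, so $\langle\Pi x,\lambda\rangle=|x|/n$ for $x\ge0$. Let $\mathcal K=\mathcal W\cap\mathbb R_+^D$. Every matching extends to a perfect matching, which implies
$$\langle y,\lambda-a\rangle\ge0\qquad(y\in\mathcal K,\ a\in\mathcal A).\tag{13}$$
Put $v_\epsilon=\frac12\mathbb E\|\Pi(A-\mathbb EA)\|^2$, which has a positive limit as $\epsilon\to0$. For $f_0(x)=\frac12\|\Pi x\|^2$,
$$\Delta_af_0(x)=\langle\Pi x,\lambda-a\rangle-\epsilon|x|/n+v_\epsilon+\tfrac12\|\Pi\mathbb EZ_a\|^2.\tag{14}$$

**Lower bound for $\pi_\epsilon$.** We need only consider those $\epsilon$ for which $\rho(\pi_\epsilon)\le\rho(\pi_0)$. Fix $M$ and $\delta$, and define the convex Lipschitz function
$$f(x)=\max\{\langle y,x\rangle-\tfrac12\|y\|^2:\ y\in\mathcal K,\ \|y\|\le M/\epsilon\}.$$
The maximizer $y(x)$ is a subgradient. By (13),
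$$\Delta_af(x)\ge-\epsilon\langle y(x),\lambda\rangle\ge-CM.$$

Let $E$ be the set in Lemma 5, so that $\nu(E)\ge1-\delta$ for small $\epsilon$. For $x\in E$, both $\Pi x$ and every possible $\Pi(x+Z_a)$ lie in $\mathcal K$. Thus $y(x)=\alpha\Pi x$ with $\alpha\le1$, and $\Delta_af(x)\ge-\epsilon|x|/n$.

If also $\|x\|\le M/(2\epsilon)$, then $f=f_0$ at $x$ and at all its successors. By (13) and (14), the bound improves by $v_\epsilon$. The states with $\|x\|>M/(2\epsilon)$ have mass at most $C/M$. Hence (5) gives
$$\epsilon\rho(\pi_\epsilon)/n\ge v_\epsilon(1-\delta-C/M)-CM\delta .$$
Let $\epsilon\to0$, then $\delta\to0$, and then $M\to\infty$. We obtain $\liminf\epsilon\rho(\pi_\epsilon)\ge n\lim v_\epsilon$.

**Upper bound for $\pi_0$.** This part is due to Maguluri and Srikant [10]. We include it because they order arrivals and services differently.

Let $\bar x$ be the point of $\mathcal K$ nearest to $x\ge0$, and let $d(x)=\|x-\bar x\|$. Adding $C\|x_L\|$ to each entry of $\Pi x$ gives a point of $\mathcal K$, so $\|x_L\|\le d(x)\le C\|x_L\|$. For $a=\pi_0(x)$, equations (4) and (13) give $\langle x-\bar x,\mathbb EZ_a\rangle\le-c\,d(x)$. The gradient of $d^3$ is $3d(x)(x-\bar x)$, and $x-\bar x$ is 1-Lipschitz in $x$. Therefore
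$$\Delta_ad^3\le-cd^2+C(d+1).$$
The time averages of $\mathbb E\|Q_L\|^2$ are thus bounded by a constant.

Extend $a$ to a perfect matching $a+u$. Since $a$ has maximum weight, $u$ is supported on empty queues. It follows that
$$\langle\Pi x,\lambda-a\rangle=\langle\Pi x,u\rangle=-\langle x_L,u\rangle .$$
By (6), $u\ne0$ in a fraction $O(\epsilon)$ of the slots. By Cauchy–Schwarz, the first term of (14) then has long-run average $O(\sqrt\epsilon)$. The last term has average $O(\epsilon)$. Summing (14) and using $f_0\ge0$ gives
$$\epsilon\rho(\pi_0)/n\le v_\epsilon+C\sqrt\epsilon,$$
which completes the proof. ∎
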